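# The Worst-Case Risk of Regression from Few Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case cost of linear regression when the covariates are $m$ independent length-$T$ trajectories of an $n$-dimensional linear dynamical system with spectral radius at most one. For $m\gtrsim n$, the minimax prediction risk is known to be $\Theta(n/(mT))$, as for independent data. For fewer trajectories, the known rate $\tilde\Theta(n^2/(m^2T))$ concerns diagonalizable systems with a well-conditioned eigenbasis. We remove these assumptions and show that, for $m\le n/2$ and $T\gtrsim n$, the minimax risk is
$$(m+1)^{\Theta(n/m)}/T .$$
Least squares achieves the upper bound. Consequently, trajectories of polynomial length suffice if and only if there are $\Omega(n)$ of them, and the same holds for system identification in prediction error. The main step writes a test trajectory as a filtered combination of the training trajectories, using a determinant bound, a random rotation and the corona theorem. The lower bound comes from systems with all eigenvalues equal to one that imitate an explosive system for $T$ steps.

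## 1 Introduction

Many datasets consist of independent sequences whose entries are strongly dependent in time. Examples include repeated runs of a controlled system and longitudinal records of individuals. A basic model has $m$ sequences of length $T$, with covariates and responses
$$x_{it}=Ax_{i,t-1}+Bw_{it}\in\mathbb R^n,\qquad y_{it}=\beta^\top x_{it}+e_{it}.$$
The learner must predict well along a new sequence from the same system. The standard assumption that permits unit roots but excludes exponential growth is *marginal stability*: the spectral radius $\rho(A)$ is at most one.

Tu, Frostig and Soltanolkotabi [12] showed that dependence is harmless when $m\gtrsim n$, where the minimax risk is $\Theta(n/(mT))$. For $m\lesssim n$ they proved a lower bound of $\Omega(n^2/(m^2T))$. They matched it up to logarithms for diagonalizable $A$, with a factor that depends on the conditioning of the eigenbasis, and left general marginally stable systems open.

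These results suggest that a shortage of trajectories can be repaired by making each one polynomially longer. This would be useful, since starting a new run is often more expensive than continuing an old one. We therefore ask: *under marginal stability alone, how long must $m<n$ trajectories be for accurate prediction?*

**Our contributions.** We answer this question up to the constant in the exponent.

1. For every marginally stable system, every $m\le n$ and every $T\ge2000n$, least squares has risk at most $(m+1)^{O(n/m)}/T$ (Theorem 3.1). The bound involves no norm, condition number or Jordan structure, and no factor $\log T$.
2. For $m\le n/2$, every estimator has worst-case risk $(m+1)^{\Omega(n/m)}/T$, even if it knows $A$ and $B$ (Theorem 4.1 and Corollary 5.1). A factor $2^{\Omega(n/m)}$ is necessary already when $B=I$ and $\|A\|\le2$. For $2\le T\le n-m$ the minimax risk is infinite, so the condition $T\gtrsim n$ cannot be dropped.
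3. The transition occurs at $m/n=1$. With independent response noise, the overhead relative to $n/(mT)$ is bounded if $m/n$ tends to a limit above one. It is at least a positive power of $n$ if the limit is below one (Proposition 5.2 and Theorem 4.1).
4. Estimating $A$ to small constant prediction error also requires, and is possible with, trajectories of length $(m+1)^{\Theta(n/m)}$, up to constant factors (Corollary 5.3).

The upper bound requires a comparison of the empirical Gram matrix with the population covariance at the *full* horizon. The small-ball method [9] gives such a comparison at a shorter horizon. Passing from there to horizon $T$ can cost a factor exponential in $n$, whereas we can afford an exponent of only about $n/m$.

We split directions according to how quickly their variance grows. For slowly growing directions, a Toeplitz determinant estimate gives a small-ball bound strong enough for a union bound. For rapidly growing directions, we treat whole trajectories as the units. We pool a test trajectory with the training trajectories and bound a log-determinant of their generating functions by $O(n\log(m+1))$. Rotation invariance lets us charge only an $O(1/m)$ share of this quantity to the test trajectory, simultaneously at all complex frequencies. The corona theorem then converts this pointwise statement into bounded causal filters.

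### 1.1 Related work

The closest work is [12], whose model and risk we use. Its Conjecture A.1 proposes rates for Jordan blocks of a fixed size, up to an unspecified function of that size. Such rates do not determine the worst case over all marginally stable systems, and we do not study fixed block sizes. Multiple trajectories were used earlier for identification by Dean et al. [3]. Shekhtman et al. [8] treat more general likelihoods when trajectories are plentiful.

For one trajectory, Simchowitz et al. [9] and Sarkar and Rakhlin [7] bound the parameter error of least squares without mixing assumptions. Tsiamis and Pappas [11] show that parameter recovery can require exponentially many samples when the noise barely reaches some directions. The obstruction here is different. Our risk is invariant under changes of state coordinates, and our hard systems have isotropic noise.

Least squares is known to be inconsistent for certain systems with repeated explosive eigenvalues [5, 7]. Our lower bound uses the degeneracy of the Gram matrix behind that phenomenon and realizes it with $\rho(A)=1$. The reduction from minimax risk to an inverse Gram matrix is standard [4, 12].

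## 2 Linear regression with trajectory data

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural.

For $i\in[m]$ and $t\in[T]$, let
$$x_{i0}=0,\qquad x_{it}=Ax_{i,t-1}+Bw_{it},\qquad y_{it}=\beta^\top x_{it}+e_{it},$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times d}$, and the $w_{it}$ are independent $N(0,I_d)$ vectors. The $m$ labeled trajectories are independent. Conditionally on $x_{i1},\dots,x_{it},e_{i1},\dots,e_{i,t-1}$, the noise $e_{it}$ is centered and $1$-sub-Gaussian. Define
$$\Sigma_t=\sum_{u=0}^{t-1}A^uBB^\top(A^u)^\top,\qquad \Gamma=\frac1T\sum_{t=1}^T\Sigma_t,\qquad G=\sum_{i=1}^m\sum_{t=1}^Tx_{it}x_{it}^\top .$$
Thus $x_{it}\sim N(0,\Sigma_t)$, and $\Sigma_t$ is nondecreasing in $t$.

**Definition 2.1 (Marginally stable systems).** The class $\mathcal S_n$ consists of all pairs $(A,B)$ with $\rho(A)\le1$ and $\Sigma_n\succ0$.

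The second condition only says that the process is not confined to a proper subspace.

**Definition 2.2 (Minimax risk).** The loss of a predictor $f:\mathbb R^n\to\mathbb R$ is
$$\frac1T\sum_{t=1}^T\mathbb E_{x\sim N(0,\Sigma_t)}\big(f(x)-\beta^\top x\big)^2.$$
The risk of an estimator is its expected loss. The minimax risk $\mathcal R(n,m,T)$ is the infimum over estimators of the supremum of the risk over $(A,B)\in\mathcal S_n$, $\beta\in\mathbb R^n$ and admissible noise.

The least-squares estimator is $\hat\beta=G^{-1}\sum_{i,t}x_{it}y_{it}$. Its loss is $(\hat\beta-\beta)^\top\Gamma(\hat\beta-\beta)$. We write
$$\vartheta=\operatorname{tr}(\Gamma G^{-1}),$$
with $\vartheta=\infty$ if $G$ is singular.

**Lemma 2.3 (Risk and the inverse Gram matrix [4, 12]).** *Fix $(A,B)$ with $\Gamma\succ0$. Let the $e_{it}$ be i.i.d. $N(0,1)$ and independent of the covariates. Then the minimax risk over $\beta$ equals $\mathbb E\vartheta$.*

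*Proof.* If $\mathbb E\vartheta<\infty$, least squares has risk $\mathbb E\vartheta$. For the converse, take the prior $\beta\sim N(0,\tau^2I)$. The posterior covariance is $P_\tau=(G+\tau^{-2}I)^{-1}$, so every predictor has posterior expected loss at least $\operatorname{tr}(\Gamma P_\tau)$. This increases to $\vartheta$ as $\tau\to\infty$. ∎

## 3 Upper bound for marginally stable systems

**Theorem 3.1 (Risk of least squares).** *Let $1\le m\le n$, $T\ge2000n$ and $(A,B)\in\mathcal S_n$. Then $G$ is almost surely invertible, and least squares has risk at most*
$$(m+1)^{Cn/m}/T .$$

### 3.1 Notation and facts for Theorem 3.1

Put $L_\star=(n/m)\log(m+1)$. Since $\log(1+x)/x$ is decreasing,
$$L_\star\ge\log(n+1),\qquad L_\star\ge(n/m)\log2. \tag{1}$$
Hence factors of the form $\operatorname{poly}(n)$ and $e^{O(n/m)}$ are $e^{O(L_\star)}$.

We use three published results. The first is Carleson's theorem [2], with a bound independent of the number of functions. Such bounds are due to Rosenblum, Tolokonnikov and Uchiyama. See [10] for a stronger estimate than the one we need.

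**Theorem 3.2 (Corona theorem).** *Let $a$ be an analytic function from an open disc to $\mathbb C^{1\times\mu}$ with $0<\gamma\le\|a(z)\|\le1$. There is an analytic $\psi$ from the disc to $\mathbb C^\mu$ with $a\psi\equiv1$ and $\|\psi(z)\|\le C\gamma^{-4}$.*

**Theorem 3.3 (Matrix Fejér–Riesz theorem [6]).** *Let $\Phi$ be a rational matrix function that is finite and positive definite on $|z|=r$. Then $\Phi=O^*O$ on this circle, for some square matrix function $O$ that is analytic and invertible in a neighborhood of $|z|\le r$.*

The rational case follows from the polynomial case by clearing denominators.

**Theorem 3.4 (Self-normalized bound [1]).** *Let $s=\sum_{i,t}x_{it}e_{it}$. For deterministic $V\succ0$ and $p\in(0,1)$, with probability at least $1-p$,*
$$s^\top(G+V)^{-1}s\le\log\det(I+V^{-1}G)+2\log(1/p).$$

We also need to control the growth of $\Sigma_t$. Part (a) of the next lemma is an inequality of Turán type [13].

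**Lemma 3.5 (Growth of the covariance).** *Let $(A,B)\in\mathcal S_n$.*

*(a) If $t\ge k\ge n$, then $\Sigma_t\preceq(17t/k)^{3n}\Sigma_k$.*

*(b) If $k\ge2n$ and $j\ge0$, then $\log\det\Sigma_{k+j}-\log\det\Sigma_k\le24n^2j/k$.*

**Subsampling time.** Let $\delta=\lfloor T/(2000n)\rfloor$, and fix an integer $t\in(T-\delta,T]$. Write $t=t_0+N\delta$ with $0\le t_0<\delta$, and put $K=\lfloor N/32\rfloor$. Then
$$1000n\le N\le4000n,\qquad K\ge24n,\qquad t\le128K\delta.$$
Define
$$M=A^\delta,\qquad S_k=\Sigma_{k\delta},\qquad \xi_{ik}=x_{i,t_0+k\delta},\qquad G_t=\sum_{i=1}^m\sum_{k=0}^N\xi_{ik}\xi_{ik}^\top .$$
We have $S_{k+1}=S_1+MS_kM^\top$. Since $\Sigma_{t_0}\preceq S_1$, we may represent the subsampled process as
$$\xi_{i0}=S_1^{1/2}g_{i0},\qquad \xi_{ik}=M\xi_{i,k-1}+S_1^{1/2}g_{ik}. \tag{2}$$
Here the $g_{ik}$ are independent centered Gaussian vectors whose laws do not depend on $i$. Their covariance is $I$ for $k\ge1$, and at most $I$ for $k=0$.

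**A convention.** The parameter $\ell$ always satisfies $\ell\ge C_1L_\star$ for a sufficiently large absolute constant $C_1$. By (1), each of the finitely many factors $\operatorname{poly}(n)$ and $e^{O(n/m)}$ that occur below is at most $e^{\ell/1000}$. The Gaussian tail bound and a union bound then give the following fact.

**(G)** A sum of $O(n^3)$ squares of centered Gaussian variables with variances at most one exceeds $e^{\ell/100}$ with probability at most $e^{-20\ell}$. Independence is not needed.

### 3.2 Proof of Theorem 3.1

Call a direction $v\in\mathbb R^n$ *slow* if $v^\top S_Kv\ge e^{-\ell}v^\top\Sigma_tv$, and *fast* otherwise. The first lemma has an additive error $S_K$, which is negligible in fast directions. The second covers the slow directions.

**Lemma 3.6 (Comparison up to the short-horizon covariance).** *With probability at least $1-4e^{-20\ell}$,*
$$\Sigma_t\preceq\tfrac12e^\ell(G_t+S_K).$$

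**Lemma 3.7 (Slow directions).** *With probability at least $1-2e^{-20\ell}$, every slow $v$ satisfies $v^\top G_tv\ge e^{-2\ell}v^\top\Sigma_tv$.*

*Proof of Theorem 3.1.* For a fast $v$, Lemma 3.6 gives
$$v^\top\Sigma_tv\le\tfrac12e^\ell v^\top G_tv+\tfrac12v^\top\Sigma_tv.$$
Together with Lemma 3.7, this shows that $\Sigma_t\preceq e^{2\ell}G_t$ with probability at least $1-6e^{-20\ell}$.

Let $Z_t$ be the least number with $\Sigma_t\preceq Z_tG_t$. Since $\ell\ge C_1L_\star$ is arbitrary, $\Pr[Z_t>y]\le6y^{-10}$ for all $y\ge e^{2C_1L_\star}$. Thus $\|Z_t\|_{L^4}\le e^{CL_\star}$.

*Combining the subsamples.* Let $J=\min\{\delta,\lceil T/n^2\rceil\}$, so that $J\ge T/(4000n^2)$. Let $t$ range over $T-J+1,\dots,T$. These times have distinct residues modulo $\delta$, so $G\succeq\sum_tG_t$.

Lemma 3.5(b) gives $\det\Sigma_T\le e^{48}\det\Sigma_t$. As $\Sigma_t\preceq\Sigma_T$, it follows that $\Sigma_T\preceq e^{48}\Sigma_t$. Let $Z$ be the least number with $T\Sigma_T\preceq ZG$. The harmonic–arithmetic mean inequality gives
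$$Z\le\frac{e^{48}T}{\sum_tZ_t^{-1}}\le\frac{e^{48}T}{J^2}\sum_tZ_t .$$
By (1), $\|Z\|_{L^4}\le\Lambda$ for some $\Lambda=e^{CL_\star}\ge n+1$. In particular, $G$ is almost surely invertible.

*Bounding the noise term.* Let $\mathcal E_0=\{Z\le\Lambda\}$, and let $\mathcal E_j=\{2^{j-1}\Lambda<Z\le2^j\Lambda\}$ for $j\ge1$. Then $\Pr[\mathcal E_j]\le16^{1-j}$. Put
$$V_j=\frac{T\Sigma_T}{2^j\Lambda},\qquad Q_j=s^\top(G+V_j)^{-1}s.$$
On $\mathcal E_j$ we have $G\succeq V_j$. Since $\Gamma\preceq\Sigma_T$, the loss on this event satisfies
$$s^\top G^{-1}\Gamma G^{-1}s\le\frac ZT\,s^\top G^{-1}s\le\frac{2^{j+1}\Lambda}{T}Q_j .$$

The variable $Y_j=\operatorname{tr}(V_j^{-1}G)/n$ has mean at most $\nu_j=2^j\Lambda m$. Moreover,
$$\log\det(I+V_j^{-1}G)\le n\log(1+Y_j)\le n\log(1+\nu_j)+n\sqrt{Y_j/\nu_j}.$$
Theorem 3.4 therefore yields $\|Q_j\|_{L^2}\le Cn(j+\log\Lambda)$. By Cauchy–Schwarz, the risk is at most
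$$\sum_{j\ge0}\frac{2^{j+1}\Lambda}{T}\cdot4^{1-j}\cdot Cn(j+\log\Lambda)\le\frac{Cn\Lambda\log\Lambda}{T}\le\frac{e^{CL_\star}}T.\qquad∎$$

### 3.3 Proof of Lemma 3.6: Representing a test trajectory

Suppose first that $m<2000$. Lemma 3.5(a) gives $\Sigma_t\preceq e^{Cn}S_K$, and (1) gives $e^{Cn}\le\frac12e^\ell$ for large $C_1$. So we may assume $m\ge2000$. Set
$$\mu=m+1,\qquad b=\ell/20,\qquad r=e^{-1/m}.$$

Add an independent trajectory with index $i=0$. Let $g(z)$ be the $n\times\mu$ matrix whose column $i$ is $\sum_{k=0}^Ng_{ik}z^k$. Define
$$X(z)=S_K^{-1/2}(I-zM)^{-1}S_1^{1/2}g(z).$$
This rational function is analytic for $|z|<1$, because $\rho(M)\le1$. By (2), the coefficient of $z^k$ in its column $i$ is $S_K^{-1/2}\xi_{ik}$ for $0\le k\le N$.

**Step 1: a determinant bound.** Let $Q=1+(N+1)\sum_{i,k}\|g_{ik}\|^2$. Then $\|g(z)\|^2\le Q$ for $|z|\le1$. By (G), $Q\le e^{b/2}$ except with probability $e^{-20\ell}$. In Steps 1–3, fix a realization with $Q\le e^{b/2}$.

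Let $|z|=r$ and $R=I-zM$. Then
$$\det(I_\mu+X^*X)\le Q^\mu\det(I_n+XX^*/Q)\le Q^\mu\,\frac{\det(RS_KR^*+S_1)}{|\det R|^2\det S_K}.$$
Marginal stability gives $|\det R|\ge(1-r)^n\ge(m+1)^{-n}$. Also,
$$RS_KR^*+S_1\preceq2S_K+2MS_KM^\top+S_1\preceq4S_{K+1}.$$
By Lemma 3.5(b) and $K\ge24n$, we have $\det S_{K+1}\le e^n\det S_K$. Consequently, on $|z|=r$,
$$\log\det(I+X^*X)\le\frac{\mu b}2+2n\log(m+1)+n\log(4e)\le\mu b. \tag{3}$$

**Step 2: a filter with many large singular values.** Apply Theorem 3.3 to $I+X^*X$, which agrees with a rational function on $|z|=r$. Let $F=O^{-1}$. On the circle,
$$F^*F+(XF)^*(XF)=I,\qquad|\det F|\ge e^{-\mu b/2},$$
where the inequality is (3). Apply the maximum principle to $F$, $XF$ and $1/\det F$. For all $|z|\le r$, we obtain
$$\|F(z)\|\le1,\qquad\|X(z)F(z)\|\le1,\qquad|\det F(z)|\ge e^{-\mu b/2}. \tag{4}$$
Hence at least $\mu/2$ singular values of $F(z)$ are at least $e^{-b}$.

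**Step 3: a random combination of the rows is nowhere small.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^\mu$ and independent of $X$. For fixed $z$,
$$\|\theta^\top F(z)\|^2=\theta^\top\operatorname{Re}(FF^*)\theta .$$
The real symmetric matrix $\operatorname{Re}(FF^*)=\frac12(FF^*+\overline{FF^*})$ dominates $\frac12FF^*$. It therefore has at least $\lceil\mu/2\rceil$ eigenvalues of size at least $e^{-2b}/2$. So
$$\|\theta^\top F(z)\|^2\ge\tfrac12e^{-2b}\|P\theta\|^2$$
for a real orthogonal projection $P$ of rank $\lceil\mu/2\rceil$.

The beta distribution of $\|P\theta\|^2$ gives $\Pr[\|P\theta\|\le x]\le(Cx)^{\lceil\mu/2\rceil}$. Thus
$$\Pr_\theta\big[\|\theta^\top F(z)\|\le2e^{-2b}\big]\le e^{-bm/4}.$$

By (4) and Cauchy's estimate, $F$ is Lipschitz on $|z|\le r^2$ with constant $1/(r-r^2)\le e^b$. Take an $e^{-3b}$-net of this disc with at most $e^{7b}$ points. Except with probability $e^{7b-bm/4}\le e^{-20\ell}$, we obtain
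$$e^{-2b}\le\|\theta^\top F(z)\|\le1\qquad\text{for all }|z|\le r^2.$$
On this event, Theorem 3.2 provides $\psi$ with $\theta^\top F\psi\equiv1$ and $\|\psi\|\le Ce^{8b}\le e^{9b}$. By (4), the analytic function $f=F\psi$ satisfies
$$\theta^\top f\equiv1,\qquad\|f\|\le e^{9b},\qquad\|Xf\|\le e^{9b}\qquad\text{on }|z|<r^2. \tag{5}$$

**Step 4: rotating to the test trajectory.** Let $\mathcal H(X,\theta)$ be the event that some analytic $f$ satisfies (5). By Montel's theorem it is a closed condition on $((g_{ik}),\theta)$, and hence measurable. Steps 1–3 show that its probability is at least $1-2e^{-20\ell}$.

For a real orthogonal matrix $U$, replacing $f$ by $U^\top f$ shows that $\mathcal H(X,\theta)$ and $\mathcal H(XU,U^\top\theta)$ are equivalent. The columns of $X$ are i.i.d. centered Gaussian functions, so $XU$ has the same law as $X$. The probability of $\mathcal H(X,\theta)$ is therefore the same for every fixed unit vector $\theta$.

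Choose the coordinate vector of trajectory $0$. With probability at least $1-2e^{-20\ell}$, there is then an $f=(1,f_1,\dots,f_m)^\top$ satisfying (5).

**Step 5: returning to the time domain.** Write $Xf=\sum_ku_kz^k$ and $f_i=\sum_kf_{ik}z^k$. Comparing coefficients of $z^N$ gives
$$\xi_{0N}=S_K^{1/2}u_N-\sum_{i=1}^m\sum_{k=0}^Nf_{i,N-k}\,\xi_{ik}.$$
By Parseval's identity and (5), both $\|u_N\|^2$ and $\sum_i\sum_{k\le N}|f_{ik}|^2$ are at most
$$e^{18b}r^{-4N}=e^{18b+4N/m}\le e^\ell/16.$$
Cauchy–Schwarz now gives
$$(v^\top\xi_{0N})^2\le\tfrac18e^\ell\,v^\top(G_t+S_K)v\qquad\text{for all }v\in\mathbb R^n. \tag{6}$$

Suppose that the conclusion of the lemma fails. Using only the training trajectories, choose $v$ with $v^\top\Sigma_tv>\frac12e^\ell v^\top(G_t+S_K)v$. The vector $\xi_{0N}\sim N(0,\Sigma_t)$ is independent of these trajectories. With conditional probability at least $1/2$, we have $(v^\top\xi_{0N})^2\ge\frac14v^\top\Sigma_tv$, which violates (6). The conclusion therefore fails with probability at most $4e^{-20\ell}$. ∎

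### 3.4 Proof of Lemma 3.7: A small-ball bound for slow directions

The next lemma gives a small-ball exponent that is quadratic in $\ell$ for $\ell\le N$. The logarithm of the size of our net will be only linear in $\ell$.

**Lemma 3.8 (Toeplitz determinant).** *Let $\ell\ge\log N$ and $K\le N/32$. Let $h_0,\dots,h_{N-1}$ be real row vectors with*
$$\sum_{k<N}\|h_k\|^2\le e^{2\ell},\qquad\sum_{k<K}\|h_k\|^2\ge e^\ell.$$
*Let $H$ be the matrix whose block $(k,j)$, for $k,j\in[N]$, is $h_{k-j}$ if $j\le k$ and zero otherwise. Then*
$$\log\det(I+HH^\top)\ge\tfrac1{10}\ell\min\{\ell,N\}-1.$$

*Proof.* Let $r=e^{-4\ell/N}$, and form $H_r$ from the vectors $r^kh_k$ in the same way. By Cauchy–Binet, $\det(I+HH^\top)$ is the sum of the squares of all minors of $H$, including the empty one.

Passing to $H_r$ multiplies a minor by $r^p$, where $p$ is the sum of its row indices minus the sum of its column block indices. Triangularity forces $p\ge0$ for every nonzero minor. Hence
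$$\det(I+HH^\top)\ge\det(I+H_rH_r^\top).$$

Obtain $H'$ from $H_r$ by deleting all lags larger than $N/2$. Then
$$\|H_r-H'\|\le r^{N/2}\sqrt N e^\ell\le N^{-1/2}.$$
It follows that $I+\frac12H'H'^\top\preceq(1+1/N)(I+H_rH_r^\top)$, and so
$$\log\det(I+HH^\top)\ge\log\det(I+\tfrac12H'H'^\top)-1.$$

Define
$$h(z)=\sum_{k\le N/2}h_kz^k,\qquad\varphi(z)=\log\big(1+\tfrac12\|h(z)\|^2\big),$$
and let $\bar\varphi$ be the mean of $\varphi$ on $|z|=r$. The last $\lceil N/2\rceil$ rows and columns of $I+\frac12H'H'^\top$ form a Toeplitz matrix whose symbol is $e^\varphi$ on this circle. Szegő's inequality says that a positive Toeplitz determinant of order $k$ is at least the $k$-th power of the geometric mean of its symbol. The full matrix dominates $I$, so its determinant is at least that of any principal submatrix. Therefore
$$\log\det(I+\tfrac12H'H'^\top)\ge N\bar\varphi/2.$$

On $|z|=r^2$, the mean of $\|h\|^2$ is at least $r^{4K}e^\ell\ge e^{\ell/2}$. Some $z_0$ on that circle thus has $\varphi(z_0)\ge\ell/4$. The function $\varphi$ is nonnegative. It is also subharmonic, being the logarithm of a sum of squared moduli of analytic functions. Bounding the Poisson kernel of the disc of radius $r$ gives
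$$\bar\varphi\ge\frac{1-r}{1+r}\varphi(z_0)\ge\frac\ell4\tanh\frac{2\ell}N.$$
The claim follows from $\tanh(2x)\ge0.9\min\{x,1\}$. ∎

*Proof of Lemma 3.7.* By homogeneity, it suffices to prove $v^\top G_tv\ge1$ on the set
$$\mathcal C=\{v:\ v^\top\Sigma_tv=e^{2\ell},\ v^\top S_Kv\ge e^\ell\}.$$

Fix $v\in\mathcal C$ and put $h_k=v^\top M^kS_1^{1/2}$. Then $\sum_{k<j}\|h_k\|^2=v^\top S_jv$. Since $S_N\preceq\Sigma_t$, Lemma 3.8 applies. By (2), the covariance of $(v^\top\xi_{ik})_{k=1}^N$ dominates $HH^\top$. As $m\min\{\ell,N\}\ge1000n$, we get
$$\Pr[v^\top G_tv\le4]\le e^2\,\mathbb Ee^{-v^\top G_tv/2}\le e^2\det(I+HH^\top)^{-m/2}\le e^{2+n/2-50n\ell}.$$

In the norm $(v^\top\Sigma_tv)^{1/2}$, the set $\mathcal C$ contains an $e^{-\ell}$-net of size at most $(1+2e^{2\ell})^n\le e^{3n\ell}$. Except with probability $e^{-20\ell}$, every point of this net satisfies $\|G_t^{1/2}v\|>2$.

Each $\xi_{ik}$ has covariance at most $\Sigma_t$. Applying (G) to $\operatorname{tr}(\Sigma_t^{-1}G_t)$ gives $G_t\preceq e^{2\ell}\Sigma_t$, except with probability $e^{-20\ell}$. On both events, every $v\in\mathcal C$ satisfies $\|G_t^{1/2}v\|\ge2-e^\ell e^{-\ell}=1$. ∎

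### 3.5 Proof of Lemma 3.5: Growth of the covariance

(a) Put $p=\lfloor k/n\rfloor$ and $J=\lceil t/p\rceil$, so that $n\le J\le3nt/k$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^p$. Newton interpolation and the Cayley–Hamilton theorem give
$$A^{jp}=\sum_{l<n}d_{jl}\prod_{i=1}^l(A^p-\lambda_iI),$$
where $d_{jl}$ is the divided difference of $z^j$ at $\lambda_1,\dots,\lambda_{l+1}$. This divided difference is a sum of $\binom jl$ monomials in the eigenvalues, so $|d_{jl}|\le\binom jl$. For $j<J$ we obtain
$$A^{jp}=\sum_{l<n}c_{jl}A^{lp},\qquad\sum_l|c_{jl}|\le\sum_{l<n}\binom Jl2^l\le(2eJ/n)^n.$$
By Cauchy–Schwarz,
$$\|v^\top A^{jp+u}B\|^2\le(2eJ/n)^{2n}\sum_{l<n}\|v^\top A^{lp+u}B\|^2.$$
Summing over $0\le u<p$ and $0\le j<J$ gives
$$\Sigma_t\preceq J(2eJ/n)^{2n}\Sigma_k\preceq(17t/k)^{3n}\Sigma_k.$$

(b) For $t\ge n$, let
$$\Delta_t=\log\det\Sigma_{t+1}-\log\det\Sigma_t=\log\det\big(I+B^\top(A^t)^\top\Sigma_t^{-1}A^tB\big).$$
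The inequality $A\Sigma_tA^\top\preceq\Sigma_{t+1}$ implies $A^\top\Sigma_{t+1}^{-1}A\preceq\Sigma_t^{-1}$. Hence $\Delta_t$ is nonincreasing.

By (a), the increments with $\lfloor k/2\rfloor\le t<k$ sum to at most $3n^2\log51\le12n^2$. There are at least $k/2$ of them, so every later increment is at most $24n^2/k$. ∎

## 4 Lower bounds for marginally stable systems

By Lemma 2.3, it suffices to make $\vartheta$ large. The resulting lower bounds apply to all estimators, including those that know the dynamics.

**Theorem 4.1 (Lower bounds).** *Let $1\le m<n$, $T\ge2$ and $\eta=1-m/n$. In each case below, $B=I$ and every eigenvalue of $A$ equals one.*

*(a) If $T\ge n-m$, there is a system for which, with probability at least $1/2$,*
$$\vartheta\ge\frac{\eta^2}{256\,T}\,(m+1)^{(n-m)/(210m)}.$$

*(b) If $T\ge n-m$ and $m\le n/2$, there is a system with $\|A\|\le2$ for which, with probability at least $1/2$,*
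$$\vartheta\ge\frac{2^{n/(300m)}}{32\,T}.$$

*(c) If $T\le n-m$, there are systems with arbitrarily large $\mathbb E\vartheta$. Hence $\mathcal R(n,m,T)=\infty$.*

### 4.1 Proof overview

Consider the explosive system $A=aI_D$ with $a>1$. Each of its trajectories grows along a single random direction. If $D>m$, the training data miss $D-m$ directions in which a test trajectory is large. The next lemma shows that it suffices for $D$ linear functions of the state to imitate this system until time $T$.

**Lemma 4.2 (Imitating an explosive system).** *Let $\Gamma\succ0$, $D>m$, $a\ge1$ and $T\ge2$. Suppose that $U\in\mathbb R^{n\times D}$ and $V\in\mathbb R^{D\times d}$ satisfy $VV^\top=I_D$ and*
$$\|U^\top A^uB-a^uV\|\le\tfrac12\qquad(0\le u<T).$$
*Then, with probability at least $1/2$,*
$$\vartheta\ge\frac{(D-m)^2}{16\,mD}\cdot\frac{a^{T/3}}T.$$

We will take $a=1+L/T$ with $0\le L\le T$, so that $2^L\le a^T\le e^L$. Using a separate Jordan block for each of the $D$ coordinates allows $L$ of order $n/m$, which proves (b). For (a), all $D$ coordinates share one block of size $n$. Polynomials of degree nearly $n$ approximate the exponential accurately enough to gain a further factor $\log(m+1)$ in $L$.

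### 4.2 Proof of Theorem 4.1

**Part (a).** Set
$$D=m+\lceil\eta m/2\rceil,\qquad g=n-D+1,\qquad L=\frac{(n-m)\log(m+1)}{48m}.$$
Then $D\le\min\{2m,n\}$, $g\ge(n-m)/2$, $L\le T$, and $(D-m)^2/(mD)\ge\eta^2/8$. We will show that $\vartheta\ge\eta^22^{L/3}/(256T)$ with probability at least $1/2$. This implies (a), since $144/\log2<210$.

If $L<1$, apply Lemma 4.2 with $A=B=I$, $a=1$ and $V=U^\top=[I_D\ \ 0]$. Assume from now on that $L\ge1$, and put
$$\alpha=L/T,\qquad a=1+\alpha,\qquad\varepsilon=e^{-4L}.$$

Identify $\mathbb R^n$ with $\mathbb R[s]/((1+s)^n)$, using the basis $1,s,\dots,s^{n-1}$. Define the following matrices.

- $A$ is multiplication by $a+\alpha s=1+\alpha(1+s)$. Thus $(A-I)^n=0$.
- $B$ is diagonal. Its entry $j$ is $\varepsilon^{-j}$ for $0\le j<D$, and a small number $\sigma>0$ for $j\ge D$.
- For $0\le k<D$, column $k$ of $U$ extracts the coefficient of $s^k$ and multiplies it by $\varepsilon^k$.

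For $k,j<D$, entry $(k,j)$ of $U^\top A^uB$ is $\varepsilon^{k-j}$ times the coefficient of $s^k$ in
$$s^j(a+\alpha s)^u\bmod(1+s)^n .$$

First ignore the reduction modulo $(1+s)^n$. The resulting $D\times D$ matrix is lower triangular and Toeplitz, with diagonal $a^u$. Its $i$-th subdiagonal is $\binom ui(\varepsilon\alpha)^ia^{u-i}$. Its distance from $a^uI$ is therefore at most
$$e^L(e^{\varepsilon L}-1)\le2Le^{-3L}\le\tfrac1{10}.$$

To account for the reduction, expand
$$s^j(a+\alpha s)^u=\sum_{i=0}^j\sum_{l=0}^u(-1)^{j-i}\binom ji\binom ul\alpha^l(1+s)^{i+l}.$$
The reduction deletes exactly the terms with $i+l\ge n$, all of which have $l\ge g$. Since $\log(m+1)\le m/\sqrt{m+1}$,
$$\frac{2eL}g\le\frac{e\log(m+1)}{12m}\le\frac1{4\sqrt{m+1}}.$$
The absolute values of the coefficients of the deleted polynomial thus sum to at most
$$3^D\sum_{l\ge g}\frac{(2L)^l}{l!}\le3^D\Big(\frac{2eL}g\Big)^g.$$
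So the reduction changes the $D\times D$ matrix, in operator norm, by at most
$$\sqrt D\,\Big(\frac3\varepsilon\Big)^D\Big(\frac{2eL}g\Big)^g\le e^{12Lm}\,4^{-g}(m+1)^{-(n-m)/4}=4^{-g}\le\tfrac14 .$$
Here we used $\sqrt D\,(3/\varepsilon)^D\le e^{6LD}$ and $D\le2m$.

Choose $\sigma$ so small that the last $n-D$ columns of $U^\top A^uB$ have operator norm at most $1/10$ for all $u<T$. Lemma 4.2 now applies with $V=[I_D\ \ 0]$ and gives the required bound. Finally, the change of coordinates $x\mapsto B^{-1}x$ makes the noise matrix the identity. It preserves $\vartheta$ and the eigenvalues of $A$.

**Part (b).** Put $q=\lfloor n/(2m)\rfloor$, $L=q/25$, $\alpha=L/T$ and $a=1+\alpha$. Note that $q\ge n/(4m)$ and $\alpha\le1/25$. Let $J$ be the lower triangular Jordan block of size $q$ with eigenvalue one. Let $A$ be the direct sum of $2m$ copies of $J$ and an identity matrix of the remaining dimension. Then $\|A\|\le2$.

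For $v=(1,\alpha,\dots,\alpha^{q-1})^\top$ and $0\le j<q$,
$$(v^\top J^u)_j=\alpha^j\sum_{l<q-j}\binom ul\alpha^l.$$
For $u<T$, this differs from $a^uv_j$ by at most
$$25^{-j}\sum_{l\ge q-j}\frac{L^l}{l!}\le(e/25)^q.$$
Hence $\|v^\top J^u-a^uv^\top\|\le1/2$. Let $U$ have one column $v/\|v\|$ supported on each Jordan block, and let $V=U^\top$. The rows of $U^\top A^u-a^uV$ have disjoint supports, so this matrix has norm at most $1/2$. Lemma 4.2 with $D=2m$ proves (b).

**Part (c).** Use the matrices from (a) with $D=m+1$ and an arbitrary $\alpha>0$. For $j<D$ and $u<T$, we have $j+u<n$, so no reduction occurs. Choosing $\varepsilon$ and then $\sigma$ sufficiently small verifies the hypothesis of Lemma 4.2. Its lower bound tends to infinity with $\alpha$. As before, a change of coordinates gives $B=I$. ∎

### 4.3 Proof of Lemma 4.2: A nearly low-rank design

Write $E_u=U^\top A^uB-a^uV$. All $D$ singular values of $U^\top A^uB$ are at least $a^u/2$. By Jensen's inequality with weights proportional to $T-u$,
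$$U^\top\Gamma U\succeq\frac1{4T}\sum_{u=0}^{T-1}(T-u)a^{2u}I\succeq\frac{T+1}8a^{2(T-1)/3}I\succeq\frac T8a^{T/3}I. \tag{7}$$
In particular, $U$ has full column rank.

Put $\zeta_i=\sum_{s=1}^Ta^{-s}Vw_{is}$. Then
$$U^\top x_{it}=a^t\zeta_i+\Big(\sum_{s\le t}E_{t-s}w_{is}-\sum_{t<s\le T}a^{t-s}Vw_{is}\Big).$$
The bracket has expected squared norm at most $TD$. Let $Y$ be the $mT\times D$ matrix with rows $x_{it}^\top U$. We have shown that $Y=Y_0+Y_1$, where $\operatorname{rank}Y_0\le m$ and $\mathbb E\|Y_1\|_F^2\le mT^2D$. With probability at least $1/2$, therefore, $\|Y_1\|_F^2\le2mT^2D$.

Work on this event. We may assume that $G$ is invertible, since otherwise $\vartheta=\infty$. Choose orthonormal vectors $v_1,\dots,v_{D-m}$ in the kernel of $Y_0$. Then
$$\operatorname{tr}\big((Y^\top Y)^{-1}\big)\ge\sum_j\frac1{\|Y_1v_j\|^2}\ge\frac{(D-m)^2}{2mT^2D}.$$
Finally, $G^{-1}\succeq U(U^\top GU)^{-1}U^\top$ and $U^\top GU=Y^\top Y$. Combining these facts with (7) proves the lemma. ∎

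## 5 Minimax rates and system identification

**Corollary 5.1 (Minimax rate).** *For $1\le m\le n/2$ and $T\ge2000n$,*
$$\frac{(m+1)^{cn/m}}T\le\mathcal R(n,m,T)\le\frac{(m+1)^{Cn/m}}T .$$

*Proof.* The upper bound is Theorem 3.1. Put $W=(m+1)^{n/(420m)}$. Theorem 4.1(a) and Lemma 2.3 give $T\mathcal R\ge2^{-11}W$. Since $\mathbb EG=mT\Gamma$, Jensen's inequality also gives $T\mathcal R\ge n/m\ge2$. Now use $\max\{2,2^{-11}W\}\ge W^{1/12}$. ∎

The exponent $(n/m)\log(m+1)$ is $O(\log n)$ exactly when $m=\Omega(n)$. By Theorems 3.1 and 4.1, constant risk is therefore attainable with $T=\operatorname{poly}(n)$ if and only if $m=\Omega(n)$. One trajectory requires length $2^{\Theta(n)}$, and $\sqrt n$ trajectories require length $n^{\Theta(\sqrt n)}$.

The next observation makes the many-trajectory threshold of [12] explicit when the response noise is independent.

**Proposition 5.2 (More trajectories than dimensions).** *If $m\ge n+2$ and $\Gamma\succ0$, then, for arbitrary $A$,*
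$$\mathbb E\vartheta\le\frac{n}{(m-n-1)T}.$$

*Proof.* The matrix $W_t=\sum_ix_{it}x_{it}^\top$ is Wishart on the range of $\Sigma_t$. It almost surely has the same range, and its pseudoinverse satisfies $\mathbb EW_t^+\preceq\Sigma_t^+/(m-n-1)$.

Given $u\in\mathbb R^n$, set $u_t=\Sigma_t(T\Gamma)^{-1}u$, so that $u=\sum_tu_t$. Cauchy–Schwarz gives $u^\top G^{-1}u\le\sum_tu_t^\top W_t^+u_t$. Taking expectations yields $\mathbb EG^{-1}\preceq(T\Gamma)^{-1}/(m-n-1)$. ∎

Thus the overhead relative to $n/(mT)$ is bounded when $m/n$ tends to a limit above one. By Theorem 4.1(a), its worst case is at least a positive power of $n$ when the limit is below one.

In system identification, the learner observes $m$ trajectories $x_{i1},\dots,x_{i,T+1}$ with $B=I$ and outputs a matrix $\hat A$. Its prediction loss is $\operatorname{tr}\big((\hat A-A)\Gamma(\hat A-A)^\top\big)$. Let $\mathcal R_{\rm id}$ be the minimax risk over all $A$ with $\rho(A)\le1$.

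**Corollary 5.3 (System identification).** *For $1\le m\le n/3$ and $T\ge2000n$,*
$$c\min\Big\{1,\frac{(m+1)^{cn/m}}T\Big\}\le\mathcal R_{\rm id}\le\frac{(m+1)^{Cn/m}}T.$$

*Proof.* For the upper bound, apply Theorem 3.1 to each row of $A$, and absorb the factor $n$ using (1).

For the lower bound, let $A_0$ be the matrix from Theorem 4.1(a) in dimension $n-1$. Write $x_t$, $\Gamma_0$, $G_0$ and $\vartheta_0$ for its state and associated quantities. Consider
$$A=\begin{pmatrix}A_0&0\\ \beta^\top&0\end{pmatrix},\qquad\beta\sim N(0,\tau^2I).$$
Its spectral radius is one. The last state coordinate at time $t$ is $\beta^\top x_{t-1}$ plus independent standard Gaussian noise. The posterior covariance of $\beta$ is therefore $P_\tau=(G_0+\tau^{-2}I)^{-1}$.

Let $(\hat\beta^\top,\hat a)$ be the last row of $\hat A$. The posterior expected loss of this row is at least
$$\hat a^2+\frac1T\sum_{t=1}^T\mathbb E\big\|P_\tau^{1/2}(x_t-\hat a\,x_{t-1})\big\|^2,$$
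where the expectation is over a fresh trajectory. If $|\hat a|\ge1/2$, this is at least $1/4$. Otherwise, Minkowski's inequality and $x_0=0$ show that it is at least $\frac14\operatorname{tr}(\Gamma_0P_\tau)$.

Letting $\tau\to\infty$ gives $\mathcal R_{\rm id}\ge\frac14\mathbb E\min\{1,\vartheta_0\}$. Since $m\le(n-1)/2$ and $n-1-m\ge n/3$, Theorem 4.1(a) completes the proof. ∎

## 6 Conclusion, limitations, and future work

For marginally stable systems with $m\le n/2$ and $T\gtrsim n$, the minimax prediction risk is $(m+1)^{\Theta(n/m)}/T$. A sublinear number of trajectories therefore cannot be compensated by polynomially longer ones.

Our upper and lower bounds have different constants in the exponent, and we have not optimized either. The extremal systems in Theorem 4.1(a) can be very ill-conditioned. Under the additional restrictions $B=I$ and $\|A\|\le2$, our bounds leave a factor $\log(m+1)$ in the exponent undetermined.

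The upper bound uses Gaussian process noise, most importantly to rotate the trajectories. It would be interesting to know whether exchangeability and a small-ball condition suffice. Partially observed systems, and learners that can choose control inputs, are further directions.
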